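# A Short Proof of the Convergence of the Posterior and Empirical Distributions under Conflicting Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution on a finite set is drawn from a prior with support $\Omega$, and all that is learned about a large sample from it is that the empirical distribution lies in a set $\Lambda$. Assume that $\Lambda$ and $\Omega$ are compact sets of strictly positive distributions and that $\Lambda$ is the closure of its interior. Ben-Tal, Brown and Smith proved that, for an absolutely continuous prior, disjoint sets and unique minimizers, the empirical and the unknown distribution converge in conditional probability to the pair minimizing relative entropy over $\Lambda\times\Omega$. We obtain both limits at once from one likelihood ratio identity, the weak law of large numbers and a finite subcover. The proof involves no counting of types, multinomial estimates or lattice approximation, and it quotes no large deviation theorem. It needs neither absolute continuity nor disjointness, and it gives exponential concentration on the set of minimizing pairs even when there are several.

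## 1 Introduction

Suppose that prior opinion confines an unknown distribution $P$ on a finite set to a region $\Omega$, while a report on a sample of size $n$ places the empirical distribution $V^n$ in a different region $\Lambda$. What should one then believe about $V^n$ and $P$? Ben-Tal, Brown and Smith [1988], cited below as BBS, gave the answer for large $n$. Under regularity and uniqueness conditions recalled in sections 2 and 4, $V^n$ is close to $\nu^*$ and $P$ is close to $p^*$, where $(\nu^*,p^*)$ minimizes relative entropy over $\Lambda\times\Omega$. This is the content of their Theorems 5.1 and 5.4, and our purpose is to prove it more simply.

For known $P$ the result is a conditional law of large numbers (Vasicek [1980], Van Campenhout and Cover [1981], Csiszár [1984]). Its usual short proof is by the method of types (Cover and Thomas [1991, Theorem 12.6.2]), and BBS rely on estimates of the same kind, taken from Bahadur [1971]. Related results on the posterior given the whole sample are due to Berk [1966], Ganesh and O'Connell [1999] and Grendár [2006]. Another route to the theorem is the large deviation theory of mixtures and joint distributions (Dinwoodie and Zabell [1992], Chaganty [1997], Biggins [2004]), which takes as input a large deviation principle along every convergent sequence of parameters.

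We instead compare the model with an experiment in which $P$ keeps its prior, but the sample comes from a fixed distribution $w$ independently of $P$. The logarithm of the likelihood ratio, divided by $n$, is a continuous function of $(V^n,P)$ that does not depend on $n$. It equals the relative entropy when $V^n=w$. Both the numerator and the denominator of the conditional probability can be bounded directly from this fact.

The ingredients are classical. The change of measure goes back to Cramér [1938], and our upper bound is of the kind introduced by Chernoff [1952]. The two are combined with a finite covering in the standard proof of Cramér's theorem in several dimensions (Dembo and Zeitouni [1998, section 2.2]). Sievers [1976] used likelihood ratios in place of multinomial approximations in Sanov's theorem, and Balsubramani [2026] gives a recent account of exact change of measure identities for known $P$. Bounding a Bayesian denominator through the prior mass of a neighborhood is a device of Schwartz [1965], also used by BBS. The contribution here is the arrangement: applied directly to the pair $(V^n,P)$, these ideas remove the need for any preliminary limit theorem at fixed $P$, and so for any proof that such a theorem holds uniformly.

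Section 2 sets out the model, and section 3 proves the two bounds. Section 4 checks that the hypotheses of BBS single out one minimizing pair. Section 5 contains the convergence theorems, and section 6 compares the proof with the earlier ones. An appendix treats sets that touch the boundary of the simplex.

## 2 The Probability Model

Let $\Delta$ be the set of probability vectors $(q_0,\dots,q_m)$, and let $S\subset\Delta$ consist of those with all coordinates positive. Interiors are taken in the hyperplane $\sum q_i=1$. Except in the appendix, we assume the following.

* The prior $\mathcal P$ is a probability measure with compact support $\Omega\subset S$.
* The set $\Lambda\subset S$ is nonempty, compact, and equal to the closure of its interior $\Lambda^\circ$.

These are the "closed set" and "closed body" of BBS, who likewise use them as compact sets (see the proof of their Lemma 3.1). They assume in addition that $\mathcal P$ is absolutely continuous and that $\Lambda\cap\Omega=\emptyset$.

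The random vector $P$ has law $\mathcal P$. Given $P=p$, the observations $X_1,X_2,\dots$ are independent, and each equals $i\in\{0,\dots,m\}$ with probability $p_i$. The vector of relative frequencies in the first $n$ observations is $V^n\in\Delta$. The *posterior distribution* and the *sample distribution* are

$$\mathcal P^n(B)=\Pr(P\in B\mid V^n\in\Lambda),\qquad \mathcal V^n(B)=\Pr(V^n\in B\mid V^n\in\Lambda).$$

Lemma 3.2 will show that they are defined for all large $n$.

The *relative entropy*

$$I(v,p)=\sum_{i=0}^m v_i\log\frac{v_i}{p_i}$$

is continuous on $S\times S$. We write $I^*$ for its minimum over the compact set $\Lambda\times\Omega$, and $M$ for the nonempty set of pairs in $\Lambda\times\Omega$ attaining it.

## 3 Preliminary Large-Deviation Bounds

For $w\in S$ define

$$L_w(v,p)=\sum_{i=0}^m v_i\log\frac{w_i}{p_i},\qquad (v,p)\in\Delta\times S .$$

This function is continuous, and

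$$L_w(w,p)=I(w,p). \tag{1}$$

Let $\Pr_w$ and $E_w$ refer to the experiment in which $P$ has law $\mathcal P$, while $X_1,X_2,\dots$ have law $w$ and are independent of each other and of $P$. Given $P=p$, a particular sequence of $n$ outcomes with relative frequencies $v$ has probability $\prod_i p_i^{nv_i}$ under $\Pr$ and $\prod_i w_i^{nv_i}$ under $\Pr_w$. The ratio of these is $e^{-nL_w(v,p)}$. Therefore every event $A$ determined by $(P,X_1,\dots,X_n)$ satisfies

$$\Pr(A)=E_w\!\left[e^{-nL_w(V^n,P)}\,\mathbf 1_A\right]. \tag{2}$$

**Lemma 3.1** *For all $w\in S$, all real $b$ and all $n$,*

$$\Pr\big(L_w(V^n,P)>b\big)\le e^{-nb}.$$

**Proof:** For this event the integrand in (2) is at most $e^{-nb}$. ∎

**Lemma 3.2** *For every $a>I^*$,*

$$\liminf_{n\to\infty}\ e^{na}\Pr(V^n\in\Lambda)>0 .$$

**Proof:** Take $(v,q)\in M$. Since $v$ is a limit of points of $\Lambda^\circ$, some $w\in\Lambda^\circ$ has $I(w,q)<a$. By (1) and continuity, there are open neighborhoods $G\subset\Lambda$ of $w$ and $U\subset S$ of $q$ such that $L_w<a$ on $G\times U$. Then (2) gives

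$$\Pr(V^n\in\Lambda)\ \ge\ \Pr(V^n\in G,\ P\in U)\ \ge\ e^{-na}\,{\Pr}_w(V^n\in G)\,\mathcal P(U).$$

Here $\Pr_w(V^n\in G)\to1$ by the weak law of large numbers, and $\mathcal P(U)>0$ because $q$ belongs to the support of $\mathcal P$. ∎

## 4 Uniqueness of the Relative Entropy Minimizers

Uniqueness is needed only to identify the limit as a single point. The hypotheses of the theorems of BBS include the following two conditions.

**A1** For each $p\in\Omega$, the function $I(\cdot,p)$ has exactly one minimizer $\nu(p)$ in $\Lambda$.

**A2** The function $p\mapsto I(\nu(p),p)$ has exactly one minimizer $p^*$ in $\Omega$.

**Lemma 4.1** *Under A1 and A2, $M=\{(\nu^*,p^*)\}$, where $\nu^*=\nu(p^*)$.*

**Proof:** Let $(v,p)\in M$. Then $v$ minimizes $I(\cdot,p)$ over $\Lambda$, so $v=\nu(p)$. Hence $I(\nu(p),p)=I^*\le I(\nu(q),q)$ for all $q\in\Omega$, so $p=p^*$. ∎

The next lemma is used only for Corollary 5.3. It follows section 4 of BBS, with their derivative computation replaced by the log-sum inequality. That inequality, which is the strict convexity of $t\log t$, states that for positive $x,x',y,y'$,

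$$(x+x')\log\frac{x+x'}{y+y'}\le x\log\frac xy+x'\log\frac{x'}{y'},$$

with equality only if $x/y=x'/y'$. In particular $I$ is jointly convex. A set is called *strictly convex* if its interior is nonempty and contains the open segment between any two distinct points of the set.

**Lemma 4.2** *Let $\Lambda$ and $\Omega$ be convex and disjoint. If one of them is strictly convex or a singleton, or if $m=1$, then $M$ is a single point.*

**Proof:** Suppose $(v,p)$ and $(v',p')$ are distinct points of $M$, with midpoint $(\hat v,\hat p)\in\Lambda\times\Omega$. The log-sum inequality gives $I(\hat v,\hat p)\le I^*$. Equality must hold, so $v_i/p_i=v'_i/p'_i$ for all $i$. Thus both $v\ne v'$ and $p\ne p'$, and neither set is a singleton.

Disjointness gives $I^*>0$, since the relative entropy of two distinct distributions is positive. If $\Omega$ is strictly convex, then $\hat p$ is interior to $\Omega$, so $(1-t)(\hat v,\hat p)+t(\hat v,\hat v)\in\Lambda\times\Omega$ for small $t>0$. By convexity, $I$ is at most $(1-t)I^*<I^*$ at this point, which is impossible. If $\Lambda$ is strictly convex, move toward $(\hat p,\hat p)$ instead. If $m=1$, then $\Lambda$ is a nondegenerate interval and so is strictly convex. ∎

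## 5 Convergence of the Posterior and Empirical Distributions

It remains to cover the pairs away from $M$ by finitely many of the sets in Lemma 3.1, and to divide by the bound of Lemma 3.2.

**Theorem 5.1 (Joint Concentration)** *Let $\mathcal P$ have compact support $\Omega\subset S$, and let $\Lambda\subset S$ be nonempty, compact and the closure of its interior. For every open set $N\supset M$ there is a $\delta>0$ such that*

$$\Pr\big((V^n,P)\notin N\mid V^n\in\Lambda\big)=O(e^{-n\delta})\quad\text{as } n\to\infty .$$

**Proof:** Let $K=(\Lambda\times\Omega)\setminus N$. Since $P\in\Omega$ almost surely, the conditional probability equals $\Pr((V^n,P)\in K)/\Pr(V^n\in\Lambda)$, and we may assume $K\ne\emptyset$. As $K$ is compact and disjoint from $M$, we can choose $a$ and $b$ with

$$I^*<a<b<\min_K I .$$

By (1), each $(w,p)\in K$ lies in the open set $\{L_w>b\}$. Finitely many of these sets, say $k$, therefore cover $K$, and $k$ does not depend on $n$. By Lemmas 3.1 and 3.2,

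$$\frac{\Pr((V^n,P)\in K)}{\Pr(V^n\in\Lambda)}\le\frac{k\,e^{-nb}}{\Pr(V^n\in\Lambda)}=O\big(e^{-n(b-a)}\big).\qquad ∎$$

Theorems 5.1 and 5.4 of BBS follow by taking the two marginals.

**Theorem 5.2 (Posterior and Empirical Convergence)** *Let $\mathcal P$, $\Omega$ and $\Lambda$ satisfy the hypotheses of Theorem 5.1. Suppose that A1 and A2 hold or, more generally, that $M$ is a single point $(\nu^*,p^*)$. Then for all open neighborhoods $U$ of $p^*$ and $G$ of $\nu^*$,*

$$\mathcal P^n(U)\to1\quad\text{and}\quad\mathcal V^n(G)\to1\quad\text{as } n\to\infty,$$

*and the convergence is exponentially fast.*

**Proof:** Use Lemma 4.1, and take $N=G\times U$ in Theorem 5.1. ∎

Their Corollaries 5.2 and 5.5 now follow from Lemma 4.2.

**Corollary 5.3** *Let $\mathcal P$, $\Omega$ and $\Lambda$ satisfy the hypotheses of Theorem 5.1, with $\Lambda$ and $\Omega$ convex and disjoint. If one of the two sets is strictly convex or a singleton, or if $m=1$, then the minimizing pair $(\nu^*,p^*)$ is unique and the conclusions of Theorem 5.2 hold.* ∎

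## 6 Discussion and Conclusion

The proof of the main result consists of identity (2), the two lemmas drawn from it, the covering in Theorem 5.1, and the two-line Lemma 4.1. The only limit theorem used is the weak law for relative frequencies, a direct consequence of Chebyshev's inequality.

By comparison, BBS quote two-sided multinomial bounds (their Lemma 3.2). They prove that the lattice points of $\Lambda$ converge to $\Lambda$ in the Hausdorff metric, and deduce a Sanov theorem uniform in $p$ (Lemma 3.1 and Theorem 3.3). They also prove that $\nu(p)$ is continuous (Lemma 4.6) and state a uniform conditional law of large numbers (Lemma 5.3). The two limits then receive separate arguments. None of these five auxiliary results is needed here.

The shortest self-contained alternative we know is to integrate the textbook argument by types against the prior. It shares with our proof the gap $\min_K I>I^*$, the formula for the probability of a sequence, and the positive prior mass of a neighborhood. It also requires four facts about types, that is, about the possible values of $V^n$:

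1. Their number grows polynomially in $n$.
2. Given $P=p$, a type $v$ has probability at most $e^{-nI(v,p)}$.
3. This bound is attained up to a polynomial factor. The proof uses Stirling's formula or locates the mode of the multinomial distribution.
4. Types lying in $\Lambda$ approximate a minimizer.

In our proof a finite subcover replaces the first two facts, and the weak law replaces the last two. The saving comes from using finitely many fixed reference distributions $w$, where the method of types uses a separate one for every type at every sample size.

The argument also shows where each hypothesis enters. The prior matters only through the positivity of $\mathcal P(U)$, which is why the limit depends on its support alone. The interior of $\Lambda$ supplies a distribution $w$ under which the reported event is typical. Compactness supplies the gap and the finite cover. Finally, the choice of $a$ and $b$ shows that any positive $\delta<\min_K I-I^*$ is admissible in Theorem 5.1.

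## Appendix

**Sets That Meet the Boundary of the Simplex:**

Sets defined by moment inequalities often contain vectors with zero coordinates. The same proof handles them, provided that some minimizing $p$ is strictly positive. Extend $I$ and $L_w$, for $w\in S$, to $\Delta\times\Delta$ by giving a term the value $0$ when $v_i=0$ and the value $+\infty$ when $v_i>0=p_i$.

**Proposition** *Let $\mathcal P$ be any prior on $\Delta$, with support $\Omega$, and let $\Lambda\subset\Delta$ be nonempty and the closure of its interior. If some minimizer $(v,q)$ of $I$ over $\Lambda\times\Omega$ has $q\in S$, then the conclusion of Theorem 5.1 holds.*

**Proof:** Identity (2) and Lemma 3.1 remain valid with $e^{-\infty}=0$. The proof of Lemma 3.2 applies to the given pair $(v,q)$, because $I(\cdot,q)$ is finite and continuous on $\Delta$, and $\Lambda^\circ\subset S$.

With the conventions above,

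$$-v_i\log p_i=\sup_{t>0}\,\big[-v_i\log(p_i+t)\big],$$

which is a supremum of continuous functions. Hence $I$ and every $L_w$ are lower semicontinuous on $\Delta\times\Delta$. It follows that the sets $\{L_w>b\}$ are open in $\Delta\times\Delta$. It also follows that, for nonempty $K=(\Lambda\times\Omega)\setminus N$, the minimum of $I$ over $K$ is attained, possibly with value $+\infty$, and exceeds $I^*$.

Choose real $a$ and $b$ with $I^*<a<b<\min_K I$. For each $(u,p)\in K$, we have $L_w(u,p)\to I(u,p)>b$ as $w\to u$ within $S$. So the sets $\{L_w>b\}$, $w\in S$, cover $K$. A finite subcover and Lemmas 3.1 and 3.2 again give the bound $O(e^{-n(b-a)})$. ∎
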